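# Expectation Propagation with Log-Concave Sites Can Be Unstable for Every Amount of Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

When expectation propagation (EP) oscillates, the standard remedy is to damp its updates. We ask whether enough damping always yields convergence in the most favorable setting: a Gaussian prior, log-concave sites, and a Gaussian approximation with unrestricted covariance. We show that it does not. We construct a single model with six log-concave sites that has a fixed point which is unstable for every damping factor, under both the parallel and the sequential schedule. From the usual initialization, parallel EP fails to converge on this model for every sequence of sufficiently small steps with infinite sum. Instability for every damping factor also occurs in probit and logistic regression with a standard normal prior, when the data are split into six groups. In the other direction, we prove that damping does restore local convergence if every site depends on a single linear form, or if the sites contribute sufficiently similar precision matrices.

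**Keywords:** Expectation propagation, damping, log-concavity, distributed Bayesian inference, stability of message passing.

## 1. Introduction

Approximating a posterior distribution is a basic task in Bayesian learning. Expectation propagation (Minka, 2001) writes the posterior as a product of factors, called *sites*, and maintains a Gaussian surrogate for each. A surrogate is refined by restoring the true site and matching moments. The resulting approximations are often very accurate (Kuss & Rasmussen, 2005). However, the updates are not a descent method, and they can oscillate.

Two safeguards are widely relied upon. The first is *log-concavity* of the sites, which excludes multimodal posteriors and keeps all intermediate distributions proper (Seeger, 2008). The second is *damping*, in which a surrogate moves only a fraction ε of the way to its proposed value (Minka & Lafferty, 2002; Heskes & Zoeter, 2002). For instance, consider a logistic regression whose data are held by several institutions. It is natural to treat the likelihood of each institution as one site, and to decrease ε until the iteration settles (Xu et al., 2014; Vehtari et al., 2020). This presupposes that some value of ε works.

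We show that the presupposition can be false, even for logistic regression.

### Summary of Contributions

We make three contributions. First, for every n ≥ 6, we construct a model with n log-concave sites whose EP fixed point is unstable for all ε ∈ (0,1] and for both standard schedules (Theorem 2). The model is fixed before ε is chosen. Second, we realize the same behavior in probit and logistic regression with partitioned data (Theorem 3). Third, we give two conditions under which damping does restore local convergence (Theorem 4). They show that any such example needs multivariate sites that differ from one another.

The mechanism is as follows. Under a product of Laplace distributions, the squared norm of a vector has 5/2 times the variance it has under the Gaussian with the same covariance. A Laplace site therefore overreacts to a change of precision. We give each site one Laplace block of variables, and tie the squared norm of that block to those of the other blocks. In high dimension, this tie can be made rigid by a convex penalty that adds almost no precision. Each site then passes its overreaction to the others, and an oscillation grows. Damping slows the growth but cannot reverse it.

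The convergence of EP has long been unclear. Rasmussen & Williams (2006) record a conjecture of Csató that EP converges for log-concave likelihoods. Seeger & Nickisch (2011) point out that neither the sequential nor the parallel algorithm has a convergence proof. Like Heskes & Zoeter (2002) and Opper & Winther (2005), they obtain convergence by passing to a double-loop algorithm. Dehaene & Barthelmé (2018) show that parallel EP behaves like Newton's method in the large-data limit, and so can diverge from a poor initialization. That failure is an overshoot, which shorter steps are meant to cure. Ours persists for infinitesimal steps and for initializations arbitrarily close to the fixed point.

The closest results concern belief propagation. Heskes (2003) observed that damping may fail on discrete models. For Gaussian models, Malioutov et al. (2006) found empirically that damping sufficed whenever the variances converged, and Watanabe (2026) recently gave a model that is unstable for every damping factor. These results use a fully factorized approximation. They do not transfer to EP with unrestricted covariance, which is exact on Gaussian sites after one undamped sweep.

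## 2. Background and Problem Statement

**Notation:** We write ‖·‖ for the Euclidean or spectral norm, ‖·‖₁ for the ℓ₁ norm, and ⪯ for the semidefinite order. The all-ones vector is **1**, and $e_i$ is the $i$-th coordinate vector.

### 2.1. Expectation Propagation

The target density on $\mathbb R^N$ is $p\propto q_0\prod_{i=1}^n f_i$. Here $n\ge2$, $q_0$ is a nondegenerate Gaussian, and the sites $f_i$ are log-concave and not almost everywhere zero. Site $i$ has the surrogate $\exp(\nu_i^Tx-\frac12x^TT_ix)$, with parameter $\theta_i=(\nu_i,T_i)$. The *state* of the algorithm is $\theta=(\theta_1,\dots,\theta_n)$. The usual initialization is the *flat* state $\theta=0$.

The global approximation $q$ is the normalized product of $q_0$ and all surrogates. Omitting surrogate $i$ gives the *cavity* $q_{-i}$, and the *tilted* density is $p_i\propto f_iq_{-i}$. Let $\Phi_i(\theta)$ be the natural parameter of the Gaussian with the mean and covariance of $p_i$, minus the natural parameter of $q_{-i}$. This function does not depend on $\theta_i$, and it is real-analytic wherever the cavity is proper. The damped update is

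$$\theta_i\leftarrow(1-\varepsilon)\theta_i+\varepsilon\,\Phi_i(\theta),\qquad \varepsilon\in(0,1].\tag{1}$$

A *parallel* sweep applies (1) to all sites at once. A *sequential* sweep applies it to $i=1,\dots,n$ in turn.

We use four published facts.

**(F.1)** A density proportional to $f(x)e^{-x^T\Lambda x/2}$, with $f$ log-concave and $\Lambda\succ0$, has covariance at most $\Lambda^{-1}$ (Brascamp & Lieb, 1976). Hence the precision part of $\Phi_i$ is positive semidefinite.

**(F.2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F.3)** If $f$ is even and log-concave and $A$ is diagonal, then $t\mapsto\int f(e^{tA}x)e^{-\|x\|^2/2}dx$ is log-concave. This is the strong (B)-theorem (Cordero-Erausquin et al., 2004; for this functional form, see the appendix of Cordero-Erausquin & Eskenazis, 2025).

**(F.4)** Suppose a $C^1$ map of an open set into itself has an everywhere invertible Jacobian, and that the Jacobian at a fixed point has an eigenvalue of modulus greater than one. Then the points whose orbits converge to that fixed point form a null set (Lee et al., 2019).

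### 2.2. Problem Statement

A *fixed point* is a state with proper cavities such that $\Phi_i(\theta)=\theta_i$ for all $i$. Fixed points depend on neither ε nor the schedule.

**Definition 1** (Stability). *For a given schedule and ε, a fixed point is stable if all eigenvalues of the Jacobian of one sweep have modulus less than one. It is unstable if some eigenvalue has modulus greater than one.*

**Damping Problem:** Given a Gaussian prior and log-concave sites, does EP converge once ε is small enough? Does it at least converge when started near a fixed point?

We answer both questions in the negative. Section 3 treats a linear system, and Section 4 shows that the linearization of EP can be made arbitrarily close to it. Proofs are in the appendices.

## 3. Analysis of the Limiting System

### 3.1. Formulation

Given real $n\times n$ matrices $H=(H_1,\dots,H_n)$, consider vectors $d_1,\dots,d_n\in\mathbb R^n$ with the update

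$$d_i\leftarrow(1-\varepsilon)d_i+\varepsilon(H_i-I)\sum_{j\ne i}d_j.\tag{2}$$

Let $J(H)$ be the linear map given by one parallel sweep with ε = 1. We study the matrices

$$H_i^\circ=\frac{w_iw_i^T}{s},\qquad w_i=\mathbf 1+e_i,\qquad s=n+\frac35,\tag{3}$$

and the plane

$$L=\{(d_i)_{i\le n}: d_i=a\,e_i+b(\mathbf 1-e_i)\text{ for all }i,\ \ a,b\in\mathbb R\}.$$

### 3.2. Guarantees

**Theorem 1** (Instability of the limiting system). *Let $n\ge6$. There is an open neighborhood $\mathcal U$ of $H^\circ$ such that every $H\in\mathcal U$ has the following properties.*

*a) If $J(H)$ leaves $L$ invariant, as $J(H^\circ)$ does, then both of its eigenvalues on $L$ have real part greater than one.*

*b) For every ε ∈ (0,1], a sequential sweep of (2) has an eigenvalue of modulus greater than one.*

The neighborhood does not depend on ε. This is what allows a single model to defeat all damping factors.

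## 4. Analysis in Finite Dimension

### 4.1. The Model

Split the variable into blocks $x=(x_1,\dots,x_n)$ with $x_k\in\mathbb R^M$. Fix $\lambda,\beta>0$, and let $S$ be a real random variable with density proportional to $e^{-|t|-\lambda t^2/2}$. Define

$$v=\mathbb E S^2,\qquad \xi_k(x)=\frac{\|x_k\|^2-Mv}{v\sqrt{2M}},\qquad \eta=\frac1v\sqrt{\frac2M}.$$

The sites and the prior are

$$f_i(x)=\exp\Big(-\|x_i\|_1-2\beta\sum_{k\ne i}\max\{\xi_i(x),2\xi_k(x)\}\Big),\qquad q_0=\mathcal N(0,\lambda_0^{-1}I),\tag{4}$$

where $\lambda_0=\lambda-3\beta(n-1)\eta$ is positive for large $M$. Each $\xi_k$ is convex, so the sites are log-concave.

### 4.2. Structural Assumptions

The model (4) has the following properties.

**(A.1)** The prior is $\mathcal N(0,\lambda_0^{-1}I)$, and the sites are bounded and log-concave.

**(A.2)** Each site is invariant under sign changes of coordinates and under permutations of coordinates within a block.

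**(A.3)** Permuting the blocks permutes the sites in the same way.

Let $\mathcal S$ be the set of states with $\nu_i=0$ and $T_i=\mathrm{diag}(\tau_{i1}I_M,\dots,\tau_{in}I_M)$, where every $\tau_{ik}>-\lambda_0/n$. We identify it with an open subset of $\mathbb R^{n\times n}$, and put $\mathcal S_0=\mathcal S\cap L$.

By (A.2) and (F.1), every update maps $\mathcal S$ into itself. By (A.3), parallel sweeps map $\mathcal S_0$ into itself. Both sets contain the flat state.

### 4.3. Guarantees and Main Results

**Theorem 2** (Damping does not suffice). *For every $n\ge6$ there are $\lambda,\beta>0$ such that, for all sufficiently large $M$, the model (4) has exactly one fixed point $\theta^*$ in $\mathcal S$, and the following hold.*

*a) The fixed point $\theta^*$ is unstable for every ε ∈ (0,1], under both schedules.*

*b) Run parallel EP from any state in $\mathcal S_0$, with any steps $\varepsilon_t\in(0,1]$ such that $\sum_t\varepsilon_t=\infty$. The iterates do not converge unless one of them equals $\theta^*$ exactly.*

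*c) From the flat state, the exception in b) occurs for at most countably many constant steps. Moreover, there is $\varepsilon_0>0$ such that it never occurs if all $\varepsilon_t\le\varepsilon_0$.*

*d) For every constant ε ∈ (0,1), sequential EP fails to converge from almost every state in $\mathcal S$.*

The phenomenon does not depend on the special form of (4). Let $F$ be the standard normal or the logistic distribution function. In binary regression, an observation $(a,y)\in\mathbb R^N\times\{\pm1\}$ has likelihood $F(y\,a^Tx)$.

**Theorem 3** (Regression with partitioned data). *Let $n\ge6$. For either choice of $F$, there is a finite data set, partitioned into $n$ groups, with the following property. Take the prior $\mathcal N(0,I)$, and use the likelihood of each group as one site. Then EP has a fixed point that is unstable for every ε ∈ (0,1] under both schedules. Parallel EP from the flat state fails to converge for all but countably many constant steps.*

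**Remark 1 (Adaptive steps):** Parts b) and c) of Theorem 2 hold for arbitrary step sequences with infinite sum, so they cover steps chosen adaptively. Summable steps can freeze the iteration, but the proof of b) shows that they cannot make it converge to $\theta^*$ either, except by an exact hit.

**Remark 2 (Damping the moments):** One may also damp the moments instead of the natural parameters. The two versions have the same Jacobian at a fixed point, so the instability statements apply to both.

## 5. Conditions under Which Damping Suffices

We return to an arbitrary Gaussian prior and log-concave sites. At a fixed point, let $\Sigma$ be the covariance of $q$. The matrix $W_i=\Sigma^{1/2}T_i\Sigma^{1/2}$ is the share of the precision supplied by site $i$. These matrices satisfy $W_i\succeq0$ and $\sum_iW_i\prec I$. Let $\overline W$ be their average.

**Theorem 4** (Local convergence). *A fixed point is stable under both schedules, for all sufficiently small ε, if either of the following holds.*

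*a) Every site depends on $x$ through a single linear form.*

*b) The shares satisfy*

$$\Big\|\sum_i(W_i-\overline W)^2\Big\|<\Big(1-\Big\|\sum_iW_i\Big\|\Big)\Big(1-\max_i\|W_i\|\Big).$$

Condition b) holds, in particular, when all shares are equal. Condition a) applies to the posterior of Theorem 3 if each observation is given its own site. Thus, for one and the same posterior, the grouping of the data decides whether damping can stabilize EP.

## 6. Conclusion

Log-concavity and damping together do not guarantee that EP converges, even locally and even for logistic regression. The obstruction comes from multivariate sites that inform different directions, a situation that arises when heterogeneous data are partitioned.

Our construction uses at least six sites, and its dimension comes from a limiting argument rather than an explicit bound. It does not cover power EP or double-loop methods. For sites that depend on a single linear form, the usual setting of Csató's conjecture, Theorem 4 is only a local statement.

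## References

Brascamp, H.J. and Lieb, E.H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis*, 22, 1976.

Cordero-Erausquin, D. and Eskenazis, A. Concavity principles for weighted marginals. arXiv:2506.16941, 2025.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Functional Analysis*, 214, 2004.

Dehaene, G. and Barthelmé, S. Expectation propagation in the large data limit. *J. Royal Statistical Society B*, 80, 2018.

Heskes, T. Stable fixed points of loopy belief propagation are local minima of the Bethe free energy. In *Advances in NIPS 15*, 2003.

Heskes, T. and Zoeter, O. Expectation propagation for approximate inference in dynamic Bayesian networks. In *UAI*, 2002.

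Kuss, M. and Rasmussen, C.E. Assessing approximate inference for binary Gaussian process classification. *JMLR*, 6, 2005.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

Malioutov, D.M., Johnson, J.K., and Willsky, A.S. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7, 2006.

Minka, T. Expectation propagation for approximate Bayesian inference. In *UAI*, 2001.

Minka, T. and Lafferty, J. Expectation-propagation for the generative aspect model. In *UAI*, 2002.

Opper, M. and Winther, O. Expectation consistent approximate inference. *JMLR*, 6, 2005.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Rasmussen, C.E. and Williams, C.K.I. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

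Seeger, M. Bayesian inference and optimal design for the sparse linear model. *JMLR*, 9, 2008.

Seeger, M. and Nickisch, H. Fast convergent algorithms for expectation propagation approximate Bayesian inference. In *AISTATS*, 2011.

Vehtari, A., Gelman, A., Sivula, T., et al. Expectation propagation as a way of life: A framework for Bayesian inference on partitioned data. *JMLR*, 21, 2020.

Watanabe, Y. Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Xu, M., Lakshminarayanan, B., Teh, Y.W., Zhu, J., and Zhang, B. Distributed Bayesian posterior sampling via moment sharing. In *NIPS*, 2014.

## Appendix A. Proof of Theorem 1

We first treat $H=H^\circ$.

**Parallel sweeps.** For $d\in L$, the vector $\sum_{j\ne i}d_j$ has $i$-th entry $(n-1)b$ and other entries $a+(n-2)b$. Its inner product with $w_i$ is $(n-1)(a+nb)$. Put $\kappa=(n-1)/s$. In the coordinates $(a,b)$,

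$$J-I=\begin{pmatrix}2\kappa-1&2\kappa n-n+1\\ \kappa-1&\kappa n-n+1\end{pmatrix}.$$

The determinant is $\kappa>0$, and the trace is $\kappa(n+2)-n=(2n-10)/(5n+3)>0$. Hence both eigenvalues of $J-I$ have positive real part.

**Sequential sweeps.** Put $u=\sum_jd_j$ and $r=1-\varepsilon$. Updating site $i$ adds $\varepsilon(\alpha w_i-u)$ to both $d_i$ and $u$, where

$$\alpha=w_i^T(u-d_i)/s.\tag{5}$$

Index the single-site updates by $t\in\mathbb Z$, and read site indices modulo $n$. We look for a complex solution with $\alpha_t=\rho^t$ and $|\rho|>1$. Define the state before update $t$ by the convergent series

$$u_t=\varepsilon\sum_{l\ge1}r^{l-1}\rho^{t-l}w_{t-l},\qquad d_{i,t}=\sum_{t'<t,\ t'\equiv i}\varepsilon(\rho^{t'}w_{t'}-u_{t'}).$$

Then $u_{t+1}-u_t=\varepsilon(\rho^tw_t-u_t)$ and $u_t=\sum_id_{i,t}$, so only (5) remains to be imposed.

Since $w_i^Tw_j$ equals $n+3$ for $i=j$ and $n+2$ otherwise,

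$$w_t^Tu_t=\rho^tU(\rho),\qquad U(\rho)=\frac{\varepsilon(n+2)}{\rho-r}+\frac{\varepsilon r^{n-1}}{\rho^n-r^n},\qquad w_t^Td_{t,t}=\rho^t\,\frac{\varepsilon(n+3-U(\rho))}{\rho^n-1}.$$

As $n+3-s=12/5$, condition (5) is equivalent to

$$g(\rho):=(s-U(\rho))(\rho^n-r)+\tfrac{12}5\varepsilon=0.$$

A root with $|\rho|>1$ yields a state, nonzero by (5), that is multiplied by $\rho^n$ in each sweep. It therefore suffices to show that $P(\rho)=(\rho^n-r^n)g(\rho)$, a polynomial of degree $2n$, has a root outside the closed unit disk.

Let $y=\varepsilon r^{n-1}/(1-r^n)\in[0,1/n]$, so that $\varepsilon/(1-r^n)=\varepsilon+ry$. Then

$$U(1)=n+2+y,\qquad -\varepsilon U'(1)=n+2+ny(\varepsilon+ry).$$

Consequently,

$$g(1)=\varepsilon(1-y)>0,\qquad g'(1)=2-\tfrac{2n}5-nry(1-y),$$

and

$$\frac{P'(1)}{P(1)}=\frac n{1-r^n}+\frac{g'(1)}{g(1)}=n-\frac{2(n-5)}{5\varepsilon(1-y)}<n.$$

The left side equals $\sum_j(1-\rho_j)^{-1}$, summed over the $2n$ roots of $P$. Every $\rho\ne1$ in the closed unit disk satisfies $\mathrm{Re}\,(1-\rho)^{-1}\ge1/2$. Hence some root lies outside the disk.

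**The neighborhood.** Property a) persists near $H^\circ$ by continuity. For b), write a sequential sweep as $I+\varepsilon B(\varepsilon,H)$. Here $B$ is polynomial in its arguments and $B(0,H)=J(H)-I$. The function

$$\max\{2\,\mathrm{Re}\,\omega+\varepsilon|\omega|^2:\ \omega\text{ is an eigenvalue of }B(\varepsilon,H)\}$$

is continuous. For ε > 0, it is positive exactly when the sweep has an eigenvalue of modulus greater than one. The two computations above show that it is positive on the compact set $[0,1]\times\{H^\circ\}$. It is therefore positive on $[0,1]\times\mathcal U$ for some neighborhood $\mathcal U$. ∎

## Appendix B. Proof of Theorem 2

Assume (A.1)–(A.3). For $\tau\in\mathcal S$, the global and cavity precisions on block $k$ are

$$\pi_k=\lambda_0+\sum_j\tau_{jk},\qquad c_{ik}=\pi_k-\tau_{ik}.$$

For $c\in(0,\infty)^n$, define

$$A_i(c)=-\frac2M\log\int f_i(x)\,e^{-\sum_kc_k\|x_k\|^2/2}dx.$$

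The derivative $\partial_kA_i(c_i)$ is the tilted variance of a coordinate in block $k$. With operations on vectors taken entrywise, this gives $\Phi_i(\tau)=1/\nabla A_i(c_i)-c_i$. The linearization of (1) on $\mathcal S$ is therefore (2), where $H_i$ is the Jacobian of $1/\nabla A_i$ at $c_i$.

Call a model *repelling* if it satisfies (A.1)–(A.3) and has a fixed point $\tau^*\in\mathcal S_0\setminus\{0\}$ at which $H\in\mathcal U$.

We use the standard persistence of nondegenerate zeros. Suppose $G_j\to G$ in $C^1$ near a zero of $G$ with invertible derivative $B$. Then, for large $j$, $G_j$ has a zero, and these zeros converge to that of $G$. Indeed, $\mathrm{id}-B^{-1}G_j$ is eventually a contraction of any sufficiently small ball around it.

### B.1. The Model Is Repelling

**Lemma 1.** *For suitable $\lambda,\beta$ and all large $M$, the model (4) is repelling.*

*Proof.* Since $2\max\{a,b\}=a+b+|a-b|$, we can write $f_i=\exp(-\|x_i\|_1-b_i^T\xi-\varphi_i(\xi))$, where

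$$b_i^T\xi=\beta\sum_{k\ne i}(\xi_i+2\xi_k),\qquad\varphi_i(\xi)=\beta\sum_{k\ne i}|\xi_i-2\xi_k|.$$

Note that $\sum_ib_i=3\beta(n-1)\mathbf 1$.

*Change of variables.* Write

$$\tau_i=(1/v-\lambda)e_i+\eta(b_i-d_i),\qquad u=\sum_jd_j,\qquad\gamma_i=u-d_i.$$

This is a translation and a common rescaling, so it leaves Jacobians unchanged. By the choice of $\lambda_0$, we have $\pi_k=1/v-\eta u_k$.

Let $P_i$ be the product measure under which the coordinates of block $i$ are distributed as $S$, and all other coordinates as $\mathcal N(0,v)$. The tilted distribution of site $i$ is proportional to

$$\exp(\gamma_i^T\xi-\varphi_i(\xi))\,dP_i.$$

Let $m_{i,M}(\gamma_i)$ be the mean of $\xi$ under this distribution. The tilted coordinate variances are $v(1+\sqrt{2/M}\,m_{i,M})$. Hence the undamped update is

$$d_i\leftarrow\Psi_{i,M}(\gamma_i)-\gamma_i,\qquad\Psi_{i,M}=\frac{m_{i,M}}{1+\sqrt{2/M}\,m_{i,M}},$$

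and $H_i$ is the Jacobian of $\Psi_{i,M}$.

*The limit $M\to\infty$.* Let $h=\mathrm{Var}(S^2)/(2v^2)$ and $D_i=I+(h-1)e_ie_i^T$. By the central limit theorem, $\xi$ converges in law under $P_i$ to $\mathcal N(0,D_i)$.

The squared coordinates have finite exponential moments near zero. Thus $\mathbb E_{P_i}e^{t^T\xi}\to e^{t^TD_it/2}$ for every $t\in\mathbb R^n$. This gives uniform integrability of $e^{\gamma^T\xi-\varphi_i(\xi)}$ times any polynomial in $\xi$, for bounded $\gamma$ and large $M$. It follows that $\Psi_{i,M}$ converges in $C^1$ on compact sets to $\Psi_i$, where $\Psi_i(\gamma)$ is the mean of the density proportional to

$$\exp\big(\gamma^T\xi-\tfrac12\xi^TD_i^{-1}\xi-\varphi_i(\xi)\big).$$

Since $\varphi_i$ is even, $\Psi_i(0)=0$. The Jacobian of $\Psi_i$ at zero is the covariance $H_i^{\lambda,\beta}$ of this density at $\gamma=0$.

*Choice of $\lambda$ and $\beta$.* The function $\varphi_i/\beta$ is a seminorm whose kernel is spanned by $w_i$. Decompose $\xi=tw_i+\xi'$ with $w_i^TD_i^{-1}\xi'=0$. At $\gamma=0$ the density factorizes. The variable $t$ is Gaussian with precision $w_i^TD_i^{-1}w_i=n-1+4/h$, and $\mathbb E\|\xi'\|^2\to0$ as $\beta\to\infty$. Therefore

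$$\lim_{\beta\to\infty}H_i^{\lambda,\beta}=\frac{w_iw_i^T}{n-1+4/h}.$$

As $\lambda\to0$, we have $\mathbb ES^2\to2$ and $\mathbb ES^4\to24$. So $h\to5/2$, and the denominator tends to $s$. Fix $\lambda$ and then $\beta$ so that $H^{\lambda,\beta}\in\mathcal U$.

*The fixed point.* By symmetry, the map $d\mapsto(\Psi_{i,M}(\gamma_i)-u)_i$ and its limit send points of $L$ to $L$. The limit vanishes at $0$, and its derivative on $L$ is invertible by Theorem 1a). For large $M$ there is therefore a fixed point $d^M\in L$, with $d^M\to0$. The matrices $H_i$ at this point converge to $H_i^{\lambda,\beta}$, so eventually $H\in\mathcal U$. Finally, $1/v\ge\lambda$ by (F.1), and $b_i$ has positive entries. Hence the corresponding $\tau^*$ has positive entries. ∎

### B.2. Uniqueness within $\mathcal S$

**Lemma 2.** *Under (A.1)–(A.2), there is at most one fixed point in $\mathcal S$.*

*Proof.* The function $A_i$ is strictly concave in $c$, being a negative multiple of a log-partition function. By (F.3) and a change of variables, it is convex in $\log c$. At a fixed point, $\nabla A_i(c_i)=1/\pi$.

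Take two fixed points $(\pi,c_i)$ and $(\pi',c_i')$, and put $r_i=c_i/\pi$ and $r_i'=c_i'/\pi'$. Convexity in $\log c$ and concavity in $c$ give

$$A_i(c_i)+r_i^T(\log\pi'-\log\pi)\le A_i(r_i\pi')\le A_i(c_i')+\mathbf 1^T(r_i-r_i').$$

Adding the same inequality with the two points exchanged yields $(r_i-r_i')^T(\log\pi-\log\pi')\ge0$. Since $\sum_ir_{ik}=n-1+\lambda_0/\pi_k$, summing over $i$ gives

$$\sum_k(1/\pi_k-1/\pi_k')(\log\pi_k-\log\pi_k')\ge0.$$

This forces $\pi=\pi'$. Strict concavity then gives $c_i=c_i'$. ∎

### B.3. Completing the Proof

The following arguments apply to every repelling model, except for the final step concerning $\varepsilon_0$.

**Part a).** Since $\mathcal S$ is invariant, eigenvalues of the Jacobian on $\mathcal S$ are eigenvalues of the full Jacobian. The sequential case is Theorem 1b). In the parallel case, Theorem 1a) provides an eigenvalue $1+\varepsilon(z-1)$ with $\mathrm{Re}\,z>1$.

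**Part b).** Put $G(\tau)=\Phi(\tau)-\tau$. By (F.1), no entry of $\tau$ ever falls below the minimum of zero and its initial value. Hence any limit of the iterates lies in $\mathcal S$. Since $\sum_t\varepsilon_t=\infty$, the limit must be a zero of $G$, and so equals $\tau^*$ by Lemma 2.

The derivative $B$ of $G$ on $L$ at $\tau^*$ has eigenvalues with positive real part. By Lyapunov's theorem, there is an inner product on $L$ with $\langle y,By\rangle_*>0$ for all $y\ne0$. Thus $\langle\tau-\tau^*,G(\tau)\rangle_*\ge0$ in a neighborhood of $\tau^*$ in $L$. In that neighborhood,

$$\|\tau+\varepsilon G(\tau)-\tau^*\|_*\ge\|\tau-\tau^*\|_*\quad\text{for all }\varepsilon\ge0.$$

An orbit converging to $\tau^*$ thus has eventually nondecreasing distance from it, and must hit it exactly.

**Part d).** A limit of the sweeps lies in $\mathcal S$ and is fixed by a sweep. Each site is changed once per sweep, so the limit is an EP fixed point, namely $\tau^*$. As $\Phi_i$ does not depend on $\tau_i$, each single-site update has Jacobian determinant $(1-\varepsilon)^n\ne0$ on $\mathcal S$. The claim follows from (F.4).

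**Part c).** From the flat state, the $t$-th iterate is a real-analytic function of ε on a neighborhood of $[0,1]$. At ε = 0 it equals $0\ne\tau^*$. So it equals $\tau^*$ for only finitely many ε ∈ [0,1], which proves the first claim.

For the second claim, consider (4) and put $V_i=-\log f_i$. For constants $C,C'$ depending only on the model, almost everywhere,

$$x_k^T\nabla_{x_k}V_i\le\|x_k\|_1+C\|x_k\|^2\le M/2+C'\|x_k\|^2.$$

Integration by parts under the tilted density gives $M=\mathbb E[x_k^T\nabla_{x_k}V_i]+c_{ik}\mathbb E\|x_k\|^2$. Hence the tilted precision $M/\mathbb E\|x_k\|^2$ is at most $2(c_{ik}+C')$.

So $G$ grows at most linearly on the invariant set $\{\tau\ge0\}$. It is also $C^1$ and vanishes at $\tau^*$. Therefore $\|G(\tau)\|\le C''\|\tau-\tau^*\|$ on this set, for some $C''$. A step of size at most $\varepsilon_0=1/(2C'')$ retains at least half of the distance to $\tau^*$, and cannot hit it. ∎

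## Appendix C. Proof of Theorem 3

**Approximation principle.** Multiplying a site by a constant does not affect EP. Suppose a sequence of models satisfies (A.1)–(A.3) with a common prior, and that its sites are uniformly bounded and converge pointwise to those of a repelling model. By dominated convergence, the functions $A_i$ converge in $C^2$ on compact sets. By Theorem 1a) and the persistence of nondegenerate zeros, the models in the sequence are eventually repelling.

Start from a repelling model (4), and put $V_i=-\log f_i$. We apply the principle four times, fixing one parameter at each step. Log-concavity holds throughout by (F.2).

1. As $\sigma\to\infty$, the functions $\int_{V_i(x)}^\infty e^{-t-t^2/(2\sigma^2)}dt$ increase to $f_i(x)$. Up to a constant factor, they equal
$$\Pr\{\sigma g_0-\sigma^2>V_i(x)\},\qquad g_0\sim\mathcal N(0,1).$$

2. The convex function $V_i$ is an increasing limit of maxima of finitely many affine minorants. Closing these families under the finite symmetry group in (A.2)–(A.3), we obtain finite sets $\mathcal A_i$ and sites
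$$\Pr\{\sigma g_0-\sigma^2-c-a^Tx>0\ \text{ for all }(a,c)\in\mathcal A_i\}.$$

3. Let $g_1,\dots,g_R$ be independent of each other and of $g_0$, each with density proportional to $F(t)e^{-t^2/2}$. Their common mean $\mu$ is positive, and $\bar g=(R\mu)^{-1}\sum_{j\ge1}g_j$ tends to one as $R\to\infty$. We may therefore replace $\sigma^2+c$ by $(\sigma^2+c)\bar g$.

4. As $K\to\infty$, $F(Kt)$ tends to the indicator of $t>0$ for every $t\ne0$. We replace each inequality by such a factor.

The result is a repelling model. Up to constants, its sites are the integrals of

$$\widehat f_i(x,g)=\prod_{j=1}^RF(g_j)\prod_{(a,c)\in\mathcal A_i}F\big(K[\sigma g_0-(\sigma^2+c)\bar g-a^Tx]\big)\tag{6}$$

against the standard normal distribution of $g=(g_0,\dots,g_R)$.

**The regression model.** Give each group its own copy $g^{(i)}$ of $g$, and use the coefficient vector $(\sqrt{\lambda_0}\,x,g^{(1)},\dots,g^{(n)})$. Its prior is standard normal. Every factor in (6) is $F$ applied to a linear form in this vector, and so is the likelihood of one observation with label $+1$. EP commutes with the rescaling of $x$.

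Consider states in which surrogate $i$ is a function of $x$, of the form allowed in $\mathcal S$, times a Gaussian factor in $g^{(i)}$ with positive semidefinite precision. The flat state is one of them.

In cavity $i$, the vectors $x,g^{(1)},\dots,g^{(n)}$ are independent, and $g^{(i)}$ is standard normal. The tilted distribution leaves the other $g^{(j)}$ unchanged and independent. It is also invariant under $x\mapsto-x$, so $x$ and $g^{(i)}$ are uncorrelated. Hence the update preserves this family of states.

Moreover, the $x$-marginal of the tilted distribution is the tilted distribution of the repelling model. So the $x$-parts evolve exactly as in that model, and they alone determine the proposed $g$-parts. The fixed point $\tau^*$ therefore extends to a fixed point of the regression model. The Jacobian on the invariant family is block triangular and retains the unstable eigenvalues. Non-convergence of the $x$-parts follows from Appendix B.3. ∎

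## Appendix D. Proof of Theorem 4

By an affine change of variables, assume $q=\mathcal N(0,I)$ at the fixed point. Each $p_i$ is then centered and has covariance $I$, and cavity $i$ has precision $\Lambda_i=I-W_i\succ0$.

We identify a perturbation of natural parameters with a polynomial $g(x)=b^Tx+x^TBx$, where $B$ is symmetric. We use the inner product $\mathrm{Cov}_q$, so that $\|g\|^2=\|b\|^2+2\,\mathrm{tr}B^2$. Define $H_i\succ0$ by $\langle g,H_ig'\rangle=\mathrm{Cov}_{p_i}(g,g')$. Differentiating the moment-matching equations shows that the linearization of (1) again has the form (2).

For a symmetric matrix $W$, define the self-adjoint operator

$$\mathcal L_W(b,B)=\big(Wb,\tfrac12(WB+BW)\big).$$

Its eigenvalues are those of $W$ and their pairwise averages. Hence $W\mapsto\mathcal L_W$ is linear, preserves order and norm, and satisfies $\mathcal L_W^2\preceq\mathcal L_{W^2}$.

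**Lemma 3.** *The operators $N_i=I-H_i^{-1}$ satisfy $N_i\preceq\mathcal L_{W_i}$.*

*Proof.* We adapt the doubling argument of Brascamp and Lieb, presented in the appendix of Cordero-Erausquin & Eskenazis (2025). Drop the index $i$. Let $X,X'$ be independent samples from the tilted density, and put $Y=(X+X')/\sqrt2$ and $Z=(X-X')/\sqrt2$.

Given $Y$, the density of $Z$ is even, and it is a log-concave multiple of $e^{-z^T\Lambda z/2}$. By (F.1), $\mathbb E[ZZ^T\mid Y]\preceq\Lambda^{-1}$.

For $g=(b,B)$, let $\tilde g(x)=(\mathcal L_\Lambda g)(x)=b^T\Lambda x+x^TB\Lambda x$. Then

$$(b+\sqrt2BY)^T\Lambda Z=\frac{\tilde g(X)-\tilde g(X')}{\sqrt2}+\frac{X'^TB\Lambda X-X^TB\Lambda X'}{\sqrt2}.$$

The two terms on the right are uncorrelated, because $X$ and $X'$ are independent and centered. Taking second moments gives

$$\mathrm{Var}\,\tilde g(X)\le\mathbb E\,(b+\sqrt2BY)^T\Lambda(b+\sqrt2BY)=\langle g,\mathcal L_\Lambda g\rangle.$$

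Thus $\mathcal L_\Lambda H\mathcal L_\Lambda\preceq\mathcal L_\Lambda$, which means $H^{-1}\succeq\mathcal L_\Lambda=I-\mathcal L_W$. ∎

Under either schedule, a sweep has Jacobian $I+\varepsilon(J-I)+O(\varepsilon^2)$. It therefore suffices to exclude eigenvalues $z$ of $J$ with $\mathrm{Re}\,z\ge1$. Suppose that $d\ne0$ satisfies

$$zd_i=(H_i-I)(u-d_i),\qquad u=\sum_jd_j,\qquad\mathrm{Re}\,z\ge1.\tag{7}$$

**Condition a).** Let site $i$ depend on $\zeta=a^Tx$, with $\|a\|=1$. Tilting does not change the conditional law of $x$ given $\zeta$. So the surrogate depends only on $\zeta$, and $W_i=t\,aa^T$ for some $t\ge0$. Under $p_i$, the component of $x$ orthogonal to $a$ is standard normal and independent of $\zeta$.

Let $\Pi$ be the orthogonal projection onto the span of $\zeta$ and $\zeta^2$. The product structure implies that $K_i=H_i-I$ and $N_i$ vanish on the kernel of $\Pi$. Also, $\mathcal L_{W_i}\succeq0$ acts as multiplication by $t$ on the range of $\Pi$. By Lemma 3, the positive part of $N_i$ satisfies $(N_i)_+\preceq t\Pi\preceq\mathcal L_{W_i}$.

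Every eigenvalue $k$ of $K_i$ exceeds $-1$, and so

$$\mathrm{Re}\,\frac k{z+k}\le\max\Big\{0,\frac k{1+k}\Big\}.$$

By (7), $d_i=K_i(z+K_i)^{-1}u$. In particular $u\ne0$, and

$$\|u\|^2=\sum_i\mathrm{Re}\langle u,d_i\rangle\le\sum_i\langle u,(N_i)_+u\rangle\le\Big\|\sum_iW_i\Big\|\,\|u\|^2<\|u\|^2,$$

a contradiction.

**Condition b).** Put $\omega=z-1$, $y_i=u+\omega d_i$ and $E=\sum_i\|d_i\|^2$. Equation (7) gives $y_i=H_i(u-d_i)$, and hence $N_iy_i=zd_i$. Taking real parts,

$$\sum_i\langle y_i,N_iy_i\rangle=(1+\mathrm{Re}\,\omega)\|u\|^2+(\mathrm{Re}\,\omega+|\omega|^2)E.\tag{8}$$

Write $t=\|\sum_iW_i\|$, $t_0=\max_i\|W_i\|$ and $\delta^2=\|\sum_i(W_i-\overline W)^2\|$. By Lemma 3, the left side of (8) is at most $\sum_i\langle y_i,\mathcal L_{W_i}y_i\rangle$. The cross term in this sum involves

$$\sum_i\langle u,\mathcal L_{W_i}d_i\rangle=\langle u,\mathcal L_{\overline W}u\rangle+\sum_i\langle\mathcal L_{W_i-\overline W}\,u,d_i\rangle.$$

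The first term on the right lies in $[0,\|u\|^2/2]$, since $n\ge2$. The second has modulus at most $\delta\|u\|\sqrt E$ by the Cauchy–Schwarz inequality. Therefore (8) is at most

$$(t+\mathrm{Re}\,\omega)\|u\|^2+2\delta\|u\|\,|\omega|\sqrt E+t_0|\omega|^2E.$$

Since $\mathrm{Re}\,\omega\ge0$, rearranging gives

$$(1-t)\|u\|^2-2\delta\|u\|\,|\omega|\sqrt E+(1-t_0)|\omega|^2E\le0.$$

By assumption $\delta^2<(1-t)(1-t_0)$, so this quadratic form in $(\|u\|,|\omega|\sqrt E)$ is positive definite. Hence $u=0$ and $\omega d_i=0$ for all $i$. Then $y_i=0$ and $zd_i=N_iy_i=0$, contradicting $d\ne0$. ∎
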